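\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\rmf}{\rho_{\mathrm{mf}}}
\newcommand{\rlab}{\rho_{\mathrm{lab}}}
\newcommand{\rex}{\rho_N^{\mathrm{ex}}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}

\title{Exact Limits of Log-Sobolev Constants\\ for Mean-Field Langevin Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

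\begin{document}
\maketitle

\begin{abstract}
Mean-Field Langevin Dynamics (MFLD) describes noisy gradient descent on an infinitely wide two-layer network. Its convergence rate is the Polyak--{\L}ojasiewicz (PL) constant of a free energy, while the rate of a network with $N$ neurons is the log-Sobolev constant of a Gibbs measure. Delgadino, Gvalani, Pavliotis and Smith conjectured that the second constant converges to the first. We settle the conjecture for smooth energies with bounded features, whether convex or not, assuming a unique minimizer only when there are infinitely many features. For exchangeable laws, which are the ones that training from an i.i.d.\ initialization produces, the conjecture is true. For arbitrary laws it is false, already with a convex loss, and we identify the true limit as an explicit variational constant. This limit is positive exactly when the PL constant is, so the mean-field PL inequality is equivalent to a log-Sobolev inequality uniform in $N$.
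\end{abstract}

\section{INTRODUCTION}

Optimization over probability measures appears throughout machine learning, from the training of wide neural networks \citep{mei} to the design of quadrature rules \citep{rouault}. A standard method is \emph{Mean-Field Langevin Dynamics (MFLD)}, the gradient flow of an entropy-regularized objective. It converges exponentially fast whenever the objective satisfies a Polyak--{\L}ojasiewicz (PL) inequality \citep{nws,chizat}.

In practice the measure is represented by $N$ interacting particles, one for each neuron. These follow an ordinary Langevin diffusion, whose rate of convergence is the constant in a log-Sobolev inequality (LSI) for an $N$-particle Gibbs measure.

The basic question is whether the mean-field analysis predicts the rate of a wide but finite network. \citet{dgps} showed that the finite system cannot be asymptotically faster, and conjectured that the two constants agree in the limit. For convex losses, \citet{wang} and \citet{cnz} proved lower bounds that are uniform in $N$ but lose large factors, and \citet[Remark 1]{wang} leaves the conjecture open even in that case.

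\subsection{Our Contribution}

We determine the limit of the $N$-particle constant, with no convexity or weak-interaction assumption. Restricted to exchangeable laws, it converges to the PL constant. Without this restriction it converges to a \emph{labeled} PL constant, which is positive whenever the PL constant is (Theorem~\ref{thm:main}). An example shows that the two limits can differ (Proposition~\ref{prop:counter}).

The proof has two parts. Conditioning on most of the particles gives a non-asymptotic LSI with the optimal constant and a bounded additive defect (Theorem~\ref{thm:defect}). We then remove the defect without any loss in the constant.

\section{BACKGROUND}

\paragraph{Log-Sobolev Inequalities}
We write $H(\nu|\pi)=\int\log\frac{d\nu}{d\pi}\,d\nu$ for relative entropy and $I(\nu|\pi)=\int|\nabla\log\frac{d\nu}{d\pi}|^2d\nu$ for relative Fisher information. A measure $\pi$ satisfies an LSI with constant $\rho$ if $2\rho H(\nu|\pi)\le I(\nu|\pi)$ for all $\nu$. Equivalently, for all bounded Lipschitz $f$,
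\[
\Ent_\pi(f^2):=\E_\pi\Big[f^2\log\frac{f^2}{\E_\pi f^2}\Big]\le\frac2\rho\,\E_\pi|\nabla f|^2 .
\]
An LSI passes to products with the same constant, and to bounded perturbations of the log-density with a worse one. It implies the Poincar\'e inequality $\rho\Var_\pi f\le \E_\pi|\nabla f|^2$. A Gaussian with covariance at most $\Id/\rho$ satisfies it with constant $\rho$. We refer to \citet{bgl} for these facts.

\paragraph{Mean-Field Langevin Dynamics}
Let $\X$ be $\R^d$ or a flat torus, and let $p=e^{-V}dx$ be a probability measure on it. We are given a feature map $\varphi:\X\to\cH$ into a separable Hilbert space and a loss $\Phi:\cH\to\R$. The \emph{free energy} is
\[
F(\mu)=H(\mu|p)+\Phi(m(\mu)),\qquad m(\mu)=\int\varphi\,d\mu ,
\]
and $F_*$ is its minimum. For a two-layer network, $\varphi(x)\in\R^n$ lists the outputs of the neuron with weights $x$ on the $n$ training inputs, $\Phi$ is the empirical risk divided by the temperature, and a Gaussian $p$ encodes weight decay. Smooth even pair potentials $w(x-x')$ on the torus, of either sign, are obtained from weighted Fourier features and a quadratic $\Phi$.

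Let $\Gamma_m\propto e^{-\langle\nabla\Phi(m),\varphi\rangle}p$ be the \emph{proximal Gibbs measure}. Along MFLD, $F$ decreases at speed $D(\mu)=I(\mu|\Gamma_{m(\mu)})$. The gap $F-F_*$ therefore decays like $e^{-2\rmf t}$, where
\[
\rmf=\inf_{\mu:\;F_*<F(\mu)<\infty}\ \frac{D(\mu)}{2(F(\mu)-F_*)}
\]
is the \emph{PL constant}.

\paragraph{Finite Networks}
For $x\in\X^N$ let $m_x=\frac1N\sum_j\varphi(x_j)$. Noisy gradient descent on $N$ neurons is, in continuous time, the Langevin diffusion with stationary law
\[
\pi_N(dx)\propto e^{-N\Phi(m_x)}\,p^{\otimes N}(dx).
\]
We denote its optimal LSI constant by $\rho_N$. We denote by $\rex\ge\rho_N$ the optimal constant when $\nu$ is required to be exchangeable, or equivalently when $f$ is required to be symmetric. The diffusion preserves exchangeability, so $\rex$ governs the decay of relative entropy from exchangeable initializations. The conjecture of \citet{dgps} is that $\rho_N\to\rmf$.

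\section{RELATED WORK}

Uniform LSIs are known when the interaction is weak \citep{guillin}. \citet{dgps} related their failure to phase transitions and proved $\limsup_N\rho_N\le\rmf$ for pair potentials.

\paragraph{Convex Losses}
Suppose that $\Phi$ is convex and all proximal Gibbs measures satisfy an LSI with constant $\rho$. Then $\rmf\ge\rho$ \citep{nws,chizat}. \citet{crw} applied one-particle inequalities to conditional laws and obtained an $N$-particle LSI with an additive defect, which \citet{nitanda25} refined. The first uniform LSI without a defect is due to \citet{kook}, and \citet{cnz} improved its constant from doubly to singly exponential in the strength of the interaction.

\citet{wang} removed the defect with a Poincar\'e inequality. His constant has a limit of order $\rho/(d\alpha^2)$ for large $\alpha$, where $\alpha$ is the smoothness of the interaction divided by $\rho$. He notes that this way of tightening cannot reach the conjectured value.

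\paragraph{Non-Convex Losses}
\citet{monmarche} allows a controlled amount of concavity. \citet{bbd} give a criterion on the free energy that reaches the critical temperature for certain double-well models. These works bound $\rho_N$ and do not identify its limit for general energies.

\paragraph{PL and LSI in Finite Dimension}
The closest analogue of our result is due to \citet{cs}. For a function $f$ on $\R^d$ with a unique minimizer, they show under regularity conditions that the rescaled LSI constant of $e^{-f/t}$ converges to the PL constant of $f$ as $t\to0$. In our problem the dimension grows with $N$, and the entropy is itself part of the limiting objective.

\paragraph{Techniques}
The monotonicity of conditional entropies along a random order goes back to \citet{han}. Conditioning on a random subset of coordinates is the device of \citet{montanari} and \citet{rt}. Bounds on the partition function near a non-degenerate minimizer are classical \citep{bolthausen,bz}, and we give a short proof of the one we need. Our treatment of the tails follows the concentration-compactness principle of \citet{lions}.

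\section{THE CONDITIONING FRAMEWORK}

A law on $\X^N$ may treat different neurons differently, which a single measure $\mu$ cannot express. We therefore extend the mean-field quantities to families of measures.

\begin{definition}[Labeled PL Constant]
For a finite family $\bmu=(\mu_1,\dots,\mu_r)$ of probability measures on $\X$, let $m(\bmu)=\frac1r\sum_i m(\mu_i)$ and
\[
F(\bmu)=\frac1r\sum_{i=1}^rH(\mu_i|p)+\Phi(m(\bmu)),\qquad
D(\bmu)=\frac1r\sum_{i=1}^rI(\mu_i|\Gamma_{m(\bmu)}).
\]
The labeled PL constant $\rlab$ is the infimum of $D(\bmu)/(2(F(\bmu)-F_*))$ over all finite families with $F_*<F(\bmu)<\infty$.
\end{definition}

Taking $r=1$ shows that $\rlab\le\rmf$. The next definition turns an $N$-particle law into such a family.

\begin{definition}[Conditional Family]\label{def:cond}
Let $x\sim\nu$, and let $J\subset\{1,\dots,N\}$ be an independent uniform subset of size $k<N$. The conditional family at level $k$ is the random family $\bmu^k=(\mathrm{Law}(x_i\mid x_J))_{i\notin J}$.
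\end{definition}

If $\nu$ is exchangeable, all members of $\bmu^k$ coincide and the ordinary PL inequality applies to it. This is why there are two limits.

We work at level $k\approx(1-\theta)N$ for a small fixed $\theta$. Both $J$ and its complement are then large, so $m(\bmu^k)$ is within $O((\theta N)^{-1/2})$ of $m_x$. Conditional relative entropies increase with $k$, so this one level controls all earlier terms in the chain rule. The remaining $\theta N$ terms cost only a fraction $O(\theta)$ of the Fisher information.

\section{LOG-SOBOLEV BOUNDS}

We work under the following conditions.

\begin{assumption}[Regularity]\label{ass}
The maps $V,\varphi,\Phi$ are smooth, $\nabla^2V$ is bounded below, and $p$ satisfies an LSI. The map $\varphi$ and its first two derivatives are bounded, and $\nabla^2\Phi$ is bounded on bounded sets. If $\cH$ is infinite-dimensional and $\rmf>0$, then $F$ has a unique minimizer.
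\end{assumption}

The last condition is empty for a network trained on a finite data set, and it holds automatically when $\Phi$ is convex. Throughout, $C$ denotes a constant that depends only on $(V,\varphi,\Phi)$ and may change from line to line.

\subsection{A defective inequality with the optimal constant}

\begin{theorem}[Sharp Defective LSI]\label{thm:defect}
Let Assumption~\ref{ass} hold and $\rmf>0$. Then $\rlab>0$, and for all $\varepsilon\in(0,1)$, $N\ge C/\varepsilon$ and $\nu$,
\[
H(\nu|\pi_N)\le\frac{1+\varepsilon}{2\rlab}\,I(\nu|\pi_N)+\frac{C}{\varepsilon^2}.
\]
If $\nu$ is exchangeable, the same holds with $\rmf$ in place of $\rlab$.
\end{theorem}

The proof is in Appendix~\ref{app:defect}. A typical initialization has relative entropy of order $N$. The theorem shows that it decays at nearly the mean-field rate until it is of order one.

\subsection{The limit of the log-Sobolev constant}

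\begin{theorem}[Exact Limits]\label{thm:main}
Under Assumption~\ref{ass},
\[
\lim_{N\to\infty}\rex=\rmf\qquad\text{and}\qquad\lim_{N\to\infty}\rho_N=\rlab .
\]
Moreover, $\inf_N\rho_N>0$ if and only if $\rmf>0$.
\end{theorem}

To remove the defect, we split a test function into a bounded part and a tail. The tail is supported on a set of small probability, where the defect is negligible. The bounded part sees only typical configurations, where $\pi_N$ is a product measure whose collective fluctuations have been reweighted by a Gaussian factor. Appendix~\ref{app:bounded} treats the bounded part, and Appendix~\ref{app:main} completes the proof.

\section{EXAMPLES AND COMPARISONS}

\subsection{Convex losses}

The loss in $d$ and $\alpha$ in the bound of \citet{wang} disappears entirely in the limit.

\begin{corollary}
Let Assumption~\ref{ass} hold and let $\Phi$ be convex. If every $\Gamma_{m(\mu)}$ satisfies an LSI with constant $\rho$, then $\lim_N\rho_N\ge\rho$.
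\end{corollary}

\begin{proof}
Fix $\bmu$ and let $m=m(\bmu)$. By convexity,
\[
F_*\ge\Phi(m)+\min_\mu\big\{H(\mu|p)+\langle\nabla\Phi(m),m(\mu)-m\rangle\big\},
\]
and the minimum is attained at $\Gamma_m$. Hence $F(\bmu)-F_*\le\frac1r\sum_iH(\mu_i|\Gamma_m)\le D(\bmu)/(2\rho)$, so $\rlab\ge\rho$.
\end{proof}

\subsection{The two limits can differ}

Consider sinusoidal neurons trained with the squared loss on two inputs with zero labels.

\begin{proposition}[Counterexample]\label{prop:counter}
Let $\X=\R/2\pi\mathbb Z$, let $p$ be uniform, $\varphi(x)=(\cos x,\sin x)$ and $\Phi(m)=\frac{25}2|m|^2$. Then $\rho_N\le1$ for every $N$, while $\rmf\ge10/9$.
\end{proposition}

The proof is in Appendix~\ref{app:counter}. This is the system with pair potential $25\cos(x-x')$. The interaction speeds up the relaxation of the population, but a single tagged neuron still has to diffuse around the circle.

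\section{CONCLUSIONS}

From exchangeable initializations, the worst-case convergence rate of a wide network tends to exactly the mean-field rate. From arbitrary initializations it tends to the labeled PL constant. Two questions remain. Our proof gives no rate of convergence in Theorem~\ref{thm:main}. It also does not cover unbounded interactions, such as a quadratic pair potential on $\R^d$, which the setting of \citet{dgps} allows.

\begin{thebibliography}{99}\small
\bibitem[Bakry et al.(2014)]{bgl} D. Bakry, I. Gentil, M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem[Bauerschmidt et al.(2025)]{bbd} R. Bauerschmidt, T. Bodineau, B. Dagallier. A criterion on the free energy for log-Sobolev inequalities in mean-field particle systems. Preprint, 2025.
\bibitem[Ben Arous and Zeitouni(1999)]{bz} G. Ben Arous, O. Zeitouni. Increasing propagation of chaos for mean field models. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 1999.
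\bibitem[Bolthausen(1986)]{bolthausen} E. Bolthausen. Laplace approximations for sums of independent random vectors. \emph{Probab. Theory Related Fields}, 1986.
\bibitem[Chen et al.(2022)]{crw} F. Chen, Z. Ren, S. Wang. Uniform-in-time propagation of chaos for mean field Langevin dynamics. arXiv:2212.03050, 2022.
\bibitem[Chewi et al.(2024)]{cnz} S. Chewi, A. Nitanda, M. S. Zhang. Uniform-in-$N$ log-Sobolev inequality for the mean-field Langevin dynamics with convex energy. arXiv:2409.10440, 2024.
\bibitem[Chewi and Stromme(2024)]{cs} S. Chewi, A. J. Stromme. The ballistic limit of the log-Sobolev constant equals the Polyak--{\L}ojasiewicz constant. Preprint, 2024.
\bibitem[Chizat(2022)]{chizat} L. Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. arXiv:2202.01009, 2022.
\bibitem[Criscitiello et al.(2025)]{crb} C. Criscitiello, Q. Rebjock, N. Boumal. If a smooth function is globally P{\L} and coercive, then it has a unique minimizer. Online note, 2025.
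\bibitem[Delgadino et al.(2023)]{dgps} M. G. Delgadino, R. S. Gvalani, G. A. Pavliotis, S. A. Smith. Phase transitions, logarithmic Sobolev inequalities, and uniform-in-time propagation of chaos for weakly interacting diffusions. \emph{Comm. Math. Phys.}, 2023.
\bibitem[Guillin et al.(2022)]{guillin} A. Guillin, W. Liu, L. Wu, C. Zhang. Uniform Poincar\'e and logarithmic Sobolev inequalities for mean field particle systems. \emph{Ann. Appl. Probab.}, 2022.
\bibitem[Han(1978)]{han} T. S. Han. Nonnegative entropy measures of multivariate symmetric correlations. \emph{Information and Control}, 1978.
\bibitem[Kook et al.(2024)]{kook} Y. Kook, M. S. Zhang, S. Chewi, M. A. Erdogdu, M. Li. Sampling from the mean-field stationary distribution. \emph{COLT}, 2024.
\bibitem[Lions(1985)]{lions} P.-L. Lions. The concentration-compactness principle in the calculus of variations. The limit case, part 1. \emph{Rev. Mat. Iberoamericana}, 1985.
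\bibitem[Mei et al.(2018)]{mei} S. Mei, A. Montanari, P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. \emph{PNAS}, 2018.
\bibitem[Monmarch\'e(2024)]{monmarche} P. Monmarch\'e. Uniform log-Sobolev inequalities for mean field particles beyond flat-convexity. Preprint, 2024.
\bibitem[Montanari(2008)]{montanari} A. Montanari. Estimating random variables from random sparse observations. \emph{European Trans. Telecommunications}, 2008.
\bibitem[Nitanda et al.(2022)]{nws} A. Nitanda, D. Wu, T. Suzuki. Convex analysis of the mean field Langevin dynamics. \emph{AISTATS}, 2022.
\bibitem[Nitanda et al.(2025)]{nitanda25} A. Nitanda, A. Lee, D. Tan Xing Kai, M. Sakaguchi, T. Suzuki. Propagation of chaos for mean-field Langevin dynamics and its application to model ensemble. arXiv:2502.05784, 2025.
\bibitem[Otto and Villani(2000)]{ov} F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.}, 2000.
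\bibitem[Raghavendra and Tan(2012)]{rt} P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.
\bibitem[Rebjock and Boumal(2024)]{rb} Q. Rebjock, N. Boumal. Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. \emph{Math. Programming}, 2024.
\bibitem[Rouault et al.(2024)]{rouault} M. Rouault, R. Bardenet, M. Ma\"ida. Monte Carlo with kernel-based Gibbs measures: guarantees for probabilistic herding. arXiv:2402.11736, 2024.
\bibitem[Rubin and Vitale(1980)]{rv} H. Rubin, R. A. Vitale. Asymptotic distribution of symmetric statistics. \emph{Ann. Statist.}, 1980.
\bibitem[van der Vaart(1998)]{vdv} A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem[Wang(2024)]{wang} S. Wang. Uniform log-Sobolev inequalities for mean field particles with flat-convex energy. arXiv:2408.03283, 2024.
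\bibitem[Weissler(1980)]{weissler} F. B. Weissler. Logarithmic Sobolev inequalities and hypercontractive estimates on the circle. \emph{J. Funct. Anal.}, 1980.
\end{thebibliography}

\appendix

\section{PROPERTIES OF THE FREE ENERGY}\label{app:mf}

Relative entropy has weakly compact sublevel sets and $\mu\mapsto m(\mu)$ is weakly continuous, so $F$ has a minimizer $\mu_*$. We use the following first-order condition, obtained by differentiating along segments. If $R$ is $C^1$ and $\mu$ minimizes $H(\cdot|q)+R(m(\cdot))$, then $\mu\propto e^{-\langle\nabla R(m(\mu)),\varphi\rangle}q$. In particular $\mu_*=\Gamma_{m(\mu_*)}$ is a bounded perturbation of $p$, so its optimal LSI constant $\rho_*$ is positive.

We translate $\varphi$ and $\Phi$ so that $m(\mu_*)=0$, and set $B(m)=\Phi(m)-\Phi(0)-\langle\nabla\Phi(0),m\rangle$. Writing $H(\bmu)=\frac1r\sum_iH(\mu_i|\mu_*)$, we have
\[
G(\bmu):=F(\bmu)-F_*=H(\bmu)+B(m(\bmu)),\qquad \Gamma_m\propto e^{-\langle\nabla B(m),\varphi\rangle}\mu_* .
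\]
For the particle system we put
\[
P=\mu_*^{\otimes N},\qquad S=\sqrt N\,m_x,\qquad U=NB(m_x),\qquad \mathcal Z_N=\E_Pe^{-U},
\]
so that $\pi_N=e^{-U}P/\mathcal Z_N$. We have $\nabla_jU=\nabla\varphi(x_j)^\top\nabla B(m_x)$. Since $B(0)=0$, $\nabla B(0)=0$ and $\E_P|S|^2\le C$,
\begin{equation}\label{eq:basic}
|U|\le C|S|^2,\qquad|\nabla U|^2\le C|S|^2,\qquad\log\mathcal Z_N\ge-\E_PU\ge-C .
\end{equation}
Let $\ell=\sup\|\nabla\varphi\|_{\mathrm{op}}$. We begin with the upper bounds, which use product test measures as in \citet{dgps}.

\begin{lemma}\label{lem:upper}
We have $\limsup_N\rex\le\rmf$, $\limsup_N\rho_N\le\rlab$, and $\rlab\le\rho_*$.
\end{lemma}

\begin{proof}
Fix $\bmu$ with $0<G(\bmu)<\infty$ and $D(\bmu)<\infty$. Let $\nu_N$ be the product measure whose factors cycle through $\mu_1,\dots,\mu_r$. Under $\nu_N$ we have $m_x\to m(\bmu)$ in $L^2$. Hence $I(\nu_N|\pi_N)/N\to D(\bmu)$, and by \eqref{eq:basic},
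\[
\frac{H(\nu_N|\pi_N)}N=\frac{H(\nu_N|P)+\E_{\nu_N}U+\log\mathcal Z_N}N\ge G(\bmu)-o(1).
\]
This proves the second claim. It also proves the first, since $\nu_N$ is exchangeable when $r=1$.

For the third, take $\bmu=(\mu,\mu_*,\dots,\mu_*)$ and let $r\to\infty$. Since $m(\bmu)=O(1/r)$, we get $rG(\bmu)\to H(\mu|\mu_*)$ and $rD(\bmu)\to I(\mu|\mu_*)$.
\end{proof}

If $\rmf=0$, Lemma~\ref{lem:upper} already proves Theorem~\ref{thm:main}. \emph{From here to the end of Appendix~\ref{app:main} we assume $\rmf>0$.} The next lemma adapts the topological argument of \citet{crb}.

\begin{lemma}\label{lem:unique}
The minimizer of $F$ is unique.
\end{lemma}

\begin{proof}
By Assumption~\ref{ass} we only need to treat $\dim\cH<\infty$. Restricting $\Phi$, we may assume that $\varphi(\X)$ affinely spans $\cH$. Then the covariance $\Sigma_\xi$ of $\varphi$ under $\mu_\xi\propto e^{\langle\xi,\varphi\rangle}p$ is positive definite for every $\xi\in\cH$.

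Let $j(\xi)=G(\mu_\xi)\ge0$ and $v(\xi)=\xi+\nabla\Phi(m(\mu_\xi))$. Then $\nabla j=\Sigma_\xi v$, and $2\rmf\, j\le D(\mu_\xi)\le\ell^2|v|^2$. A nonnegative smooth function satisfies $|\nabla j|^2\le Cj$ on any fixed ball. So $j$, $|v|^2$ and $|\nabla j|^2$ are comparable on any fixed ball. Their common zero set $\Xi$ is compact, and every minimizer of $F$ equals $\mu_\xi$ for some $\xi\in\Xi$.

A large closed ball contains $\Xi$ and is invariant under the flow $\dot\xi=-v(\xi)$. On it, $\frac d{dt}j=-v^\top\Sigma_\xi v\le-j/C$, so $|v|$ decays exponentially, uniformly in the starting point. The limit of the flow is thus a continuous retraction of the ball onto $\Xi$, and $\Xi$ is contractible.

If a $C^2$ function satisfies a PL inequality near its minimizers, these form a $C^1$ submanifold without boundary \citep{rb}. A compact manifold without boundary of positive dimension has nonzero top homology modulo $2$, so it is not contractible. Hence $\Xi$ is a point.
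\end{proof}

As in \citet{ov}, the PL inequality implies quadratic growth.

\begin{lemma}\label{lem:growth}
There is $\eta\in(0,\frac12]$ such that $G(\bmu)\ge\eta\,(H(\bmu)+|m(\bmu)|^2)$ for all families $\bmu$. Moreover, $\rlab>0$.
\end{lemma}

\begin{proof}
Fix $c>0$ with $2c^2\ell^2<\rmf$. The function $\sqrt{G}-c|m|$ attains its minimum $-b\le0$ at some measure $\mu$. Suppose that $b>0$. Then $m(\mu)\ne0$, so $G(\mu)>0$ by Lemma~\ref{lem:unique}. With $R(m)=(c|m|-b)_+^2$ we have $G\ge R\circ m$, with equality at $\mu$. The first-order condition for $G-R\circ m$ gives
\[
D(\mu)=\int|\nabla\varphi^\top\nabla R(m(\mu))|^2d\mu\le4c^2\ell^2G(\mu)<2\rmf G(\mu),
\]
which is a contradiction. Thus $G(\mu)\ge c^2|m(\mu)|^2$ for every measure $\mu$.

For a family with average $\bar\mu$, convexity of entropy gives $G(\bmu)\ge G(\bar\mu)\ge c^2|m(\bmu)|^2$. Since $H(\bmu)\le G(\bmu)+C|m(\bmu)|^2$, the first claim follows.

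Convexity of Fisher information gives $D(\bmu)\ge D(\bar\mu)\ge2\rmf c^2|m(\bmu)|^2$. The LSI for $\mu_*$ gives $H(\bmu)\le(D(\bmu)+C|m(\bmu)|^2)/\rho_*$. Together these show $G(\bmu)\le CD(\bmu)$.
\end{proof}

\section{PROOF OF THE DEFECTIVE INEQUALITY}\label{app:defect}

By approximation, it suffices to consider laws $\nu$ whose density $q=d\nu/dP$ is Lipschitz and bounded above and away from zero. Let $\bmu^k$ be as in Definition~\ref{def:cond}, and write $h_k=\E H(\bmu^k)$ and $m^k=m(\bmu^k)$.

\begin{lemma}\label{lem:cond}
The following hold, where $1\le k<N$ and $n_k=\min(k,N-k)$.
\begin{enumerate}
\item[(a)] $0\le h_0\le\dots\le h_{N-1}\le I(\nu|P)/(2\rho_*N)$, and $\sum_{j=0}^{N-1}h_j=H(\nu|P)$.
\item[(b)] $\E|m^k-m_x|^2\le C/n_k$.
\item[(c)] $(\E D(\bmu^k))^{1/2}\le(I(\nu|\pi_N)/N)^{1/2}+C/\sqrt{n_k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $i$ be uniform outside $J$, and let $\mu_i=\mathrm{Law}(x_i\mid x_J)$. Then $h_k=\E H(\mu_i|\mu_*)$.

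(a) The sum is the chain rule along a uniformly random order. Adding to $J$ a uniform index outside $J\cup\{i\}$ can only increase $\E H(\mu_i|\mu_*)$, by convexity. The bound on $h_{N-1}$ is the LSI for $\mu_*$, applied to the law of each coordinate given all the others.

(b) Let $m_J$ and $m_{J^c}$ be the averages of $\varphi(x_j)$ over $J$ and its complement. Given $x$, these are means of samples drawn without replacement. So each is within $C/\sqrt{n_k}$ of $m_x$ in $L^2$. The claim follows from $m^k-m_J=\E[m_{J^c}-m_J\mid J,x_J]$ and Jensen's inequality.

(c) Differentiating the marginal density shows that $\nabla\log\frac{d\mu_i}{d\mu_*}(x_i)$ is the conditional expectation of $\nabla_i\log q$ given $(i,J,x_J,x_i)$. Therefore
\[
\nabla\log\frac{d\mu_i}{d\Gamma_{m^k}}(x_i)
=\E\Big[\nabla_i\log\frac{d\nu}{d\pi_N}+\nabla\varphi(x_i)^\top\big(\nabla B(m^k)-\nabla B(m_x)\big)\,\Big|\,i,J,x_J,x_i\Big].
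\]
We take $L^2$ norms and use (b), noting that $i$ is uniform on $\{1,\dots,N\}$ and independent of $x$.
\end{proof}

To replace $m^k$ by $m_x$ we use an elementary bound. If $\nabla R(0)=0$ and $\nabla R$ is $C$-Lipschitz on a ball containing $\varphi(\X)$, then on that ball
\begin{equation}\label{eq:replace}
|R(m')-R(m)|\le\theta|m|^2+\frac C\theta|m'-m|^2\qquad\text{for all }\theta\in(0,1].
\end{equation}

\begin{lemma}\label{lem:partition}
We have $\mathcal Z_N\le C$, and the densities $d\pi_N/dP$ are uniformly integrable, uniformly in $N$. Moreover, $\E_\nu|S|^2\le C(H(\nu|\pi_N)+1)$ for every $\nu$.
\end{lemma}

\begin{proof}
We claim that $\E_P\exp(-U+\frac\eta2|S|^2)\le C$. This is trivial for $N<2/\eta$. Otherwise let $k=\lfloor\eta N\rfloor$. Lemma~\ref{lem:cond}(a) and Lemma~\ref{lem:growth} give
\[
H(\nu|P)\ge(1-\eta)Nh_k\ge N\,\E\big[-B(m^k)+\eta|m^k|^2\big].
\]
By \eqref{eq:replace} with $\theta=\eta/2$ and Lemma~\ref{lem:cond}(b), the right side is at least $\E_\nu[-U+\frac\eta2|S|^2]-C$. Choosing $\nu\propto\exp(-U+\frac\eta2|S|^2)P$ proves the claim.

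The claim bounds $\mathcal Z_N$. Together with \eqref{eq:basic}, it bounds $d\pi_N/dP$ in $L^{1+b}(P)$ for some $b>0$, and gives $\E_{\pi_N}e^{\eta|S|^2/2}\le C$. The last statement follows from the Donsker--Varadhan inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:defect}]
Write $\mathsf H=H(\nu|\pi_N)$ and $\mathsf I=I(\nu|\pi_N)$. Let $\rho=\rmf$ if $\nu$ is exchangeable and $\rho=\rlab$ otherwise. In both cases $\rho>0$ and $G(\bmu^k)\le D(\bmu^k)/(2\rho)$.

Fix $\theta\le1/4$ and $N\ge1/\theta$, and let $k=N-\lceil\theta N\rceil$. Then $n_k\ge\theta N$ and $N-k\le2\theta N$. By \eqref{eq:basic} and Lemma~\ref{lem:partition}, $I(\nu|P)\le2\mathsf I+C(\mathsf H+1)$. Lemma~\ref{lem:cond}(a) now gives
\[
H(\nu|P)\le Nh_k+(N-k)h_{N-1}\le Nh_k+C\theta(\mathsf I+\mathsf H+1).
\]
By \eqref{eq:replace}, Lemma~\ref{lem:cond}(b) and Lemma~\ref{lem:partition},
\[
\E_\nu U\le N\,\E B(m^k)+C\theta(\mathsf H+1)+C/\theta^2 .
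\]
Since $\mathsf H=H(\nu|P)+\E_\nu U+\log\mathcal Z_N$, adding the two bounds yields
\[
\mathsf H\le N\,\E G(\bmu^k)+C\theta(\mathsf I+\mathsf H)+C/\theta^2 .
\]
Finally, Lemma~\ref{lem:cond}(c) gives
\[
N\,\E G(\bmu^k)\le\frac{(\sqrt{\mathsf I}+C/\sqrt\theta)^2}{2\rho}\le\frac{1+\theta}{2\rho}\,\mathsf I+\frac C{\theta^2}.
\]
We take $\theta$ to be a small constant multiple of $\varepsilon$ and rearrange.
\end{proof}

\section{BOUNDED TEST FUNCTIONS}\label{app:bounded}

\subsection{Fluctuations around the minimizer}

Let $L=\Delta+\nabla\log\mu_*\cdot\nabla$ act on $L^2(\mu_*)$. The space $C_c^\infty$ is a core for $L$ \citep[Section 3.2]{bgl}. By the LSI, the squares of a bounded set of functions in $H^1(\mu_*)$ are uniformly integrable. With Rellich's theorem on balls, this shows that $H^1(\mu_*)$ embeds compactly in $L^2(\mu_*)$. Hence the mean-zero functions have an orthonormal basis $(e_k)_{k\ge1}$ with $-Le_k=\lambda_ke_k$ and $0<\lambda_1\le\lambda_2\le\dots\to\infty$.

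Let $A=\nabla^2\Phi(0)$, and define the operator $Q$ on mean-zero functions by
\[
Qh=\Big\langle\varphi,\;A\int\varphi h\,d\mu_*\Big\rangle .
\]
It is self-adjoint, and it is of trace class because $h\mapsto\int\varphi h\,d\mu_*$ is Hilbert--Schmidt. It maps $L^2(\mu_*)$ continuously into $H^1(\mu_*)$.

\begin{lemma}\label{lem:linear}
We have $\Id+Q\succeq\eta\,\Id$, and $\rmf\langle u,(\Id+Q)^{-1}u\rangle\le\int|\nabla u|^2d\mu_*$ for every mean-zero $u\in H^1(\mu_*)$.
\end{lemma}

\begin{proof}
Let $h$ be bounded, Lipschitz and mean-zero, and let $\mu_t=(1+th)\mu_*$. Up to $o(t^2)$,
\[
H(\mu_t|\mu_*)=\frac{t^2}2\|h\|^2,\quad G(\mu_t)=\frac{t^2}2\langle h,(\Id+Q)h\rangle,\quad D(\mu_t)=t^2\int|\nabla(h+Qh)|^2d\mu_* .
\]
Lemma~\ref{lem:growth} gives the first claim. The PL inequality gives $\rmf\langle h,(\Id+Q)h\rangle\le\int|\nabla(h+Qh)|^2d\mu_*$, which extends to mean-zero $h\in H^1(\mu_*)$ by density. We apply it to $h=(\Id+Q)^{-1}u$, which lies in $H^1(\mu_*)$ because $h=u-Qh$.
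\end{proof}

For an integer $K$, let $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_K)$ and $Q_K=(\langle e_k,Qe_l\rangle)_{k,l\le K}$. We define two Gaussians on $\R^K$, which we identify with their densities:
\[
\gamma_0=\mathcal N(0,\Lambda^{-1}),\qquad\gamma=\mathcal N\big(0,\Lambda^{-1/2}(\Id+Q_K)^{-1}\Lambda^{-1/2}\big).
\]
The inverse of a compression of a positive operator is at most the compression of its inverse. So Lemma~\ref{lem:linear} bounds the covariance of $\gamma$ by $\Id/\rmf$, and $\gamma$ satisfies an LSI with constant $\rmf$.

Write $Z(u)=N^{-1/2}\sum_j(u(x_j)-\int u\,d\mu_*)$. We choose $u_1,\dots,u_K\in C_c^\infty$ close to $e_k/\sqrt{\lambda_k}$ in the graph norm of $L$. After a Gram--Schmidt step, their gradients are orthonormal in $L^2(\mu_*)$. Let $Y(x)=(Z(u_k))_{k\le K}$, and for $s\in\R^K$ let $u_s=\sum_ks_ku_k$. Define
\[
T_s(x)=\big(x_j+N^{-1/2}\nabla u_s(x_j)\big)_{j\le N},\qquad\Theta(z,x)=T_{z-Y(x)}(x).
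\]
Below, $o_P(1)$ means convergence to zero in probability under $P$ as $N\to\infty$. For bounded $s$ and large $N$, the map $T_s$ is a diffeomorphism. Taylor's formula and the law of large numbers give, uniformly over bounded $s$,
\begin{equation}\label{eq:shift}
Y(T_sx)=Y(x)+s+o_P(1),\qquad Y(T_s^{-1}x)=Y(x)-s+o_P(1).
\end{equation}
Thus $\Theta$ moves each particle slightly, so as to reset $Y$ to the value $z$.

\begin{lemma}\label{lem:transport}
Fix $\delta>0$. If $K$ is large enough and the $u_k$ are then chosen close enough to $e_k/\sqrt{\lambda_k}$, the law of $\Theta$ under $\gamma\otimes P$ is within total variation distance $\delta$ of $\pi_N$ for all large $N$.
\end{lemma}

\begin{proof}
Let $Y^\circ=(Z(e_k)/\sqrt{\lambda_k})_{k\le K}$. We compare both measures with the density $\gamma(Y^\circ)/\gamma_0(Y^\circ)$.

\emph{The measure $\pi_N$.} Put $\varphi_k=\int\varphi e_k\,d\mu_*$ and $S_K=\sum_{k\le K}Z(e_k)\varphi_k$. Then
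\[
\frac{\gamma(Y^\circ)}{\gamma_0(Y^\circ)}=\det(\Id+Q_K)^{1/2}e^{-\langle S_K,AS_K\rangle/2},\qquad\E_P|S-S_K|^2=\sum_{k>K}|\varphi_k|^2 ,
\]
and the last sum vanishes as $K\to\infty$. Taylor's formula gives $U=\frac12\langle S,AS\rangle+o_P(1)$. By the central limit theorem in $\cH$ and Lemma~\ref{lem:partition}, $\mathcal Z_N$ converges to the corresponding Gaussian integral, which is $\det(\Id+Q)^{-1/2}=\lim_K\det(\Id+Q_K)^{-1/2}$. Hence $d\pi_N/dP-\gamma(Y^\circ)/\gamma_0(Y^\circ)$ tends to zero in probability as $N\to\infty$ and then $K\to\infty$.

\emph{The law of $\Theta$.} We substitute $s=z-Y(x)$ and keep only $|s|\le R$. For large $N$, this shows that the law of $\Theta$ dominates the measure with $P$-density
\[
a(x)=\int_{|s|\le R}\gamma\big(s+Y(T_s^{-1}x)\big)\,\frac{d(T_s)_\#P}{dP}(x)\,ds .
\]
The image of $\mu_*$ under $x\mapsto x+t\nabla u_s(x)$ has $\mu_*$-density $1+tv_s+t^2b_s+O(t^3)$, uniformly in $x$ and $|s|\le R$. Here $v_s=-Lu_s$, and $b_s$ is bounded, mean-zero and quadratic in $s$. Taking $t=N^{-1/2}$, multiplying over the particles and using \eqref{eq:shift}, we obtain
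\[
a=\gamma(Y)\int_{|s|\le R}\exp\Big(Z(v_s)-\tfrac12\|v_s\|^2_{L^2(\mu_*)}\Big)ds+o_P(1).
\]
If we put $e_k/\sqrt{\lambda_k}$ in place of $u_k$ in this expression, the exponent becomes $s^\top\Lambda Y^\circ-\frac12s^\top\Lambda s$. The integral over all of $\R^K$ then equals $1/\gamma_0(Y^\circ)$. Now $Y^\circ$ is bounded in probability, and $\E_P|Z(u)-Z(u')|^2\le\|u-u'\|^2_{L^2(\mu_*)}$ for every $N$. So for large $R$, close enough $u_k$ and large $N$, the function $a$ is as close as we wish to $\gamma(Y^\circ)/\gamma_0(Y^\circ)$ in probability.

The total variation distance is at most $\E_P(d\pi_N/dP-a)_+$. By uniform integrability, it can be made smaller than $\delta$.
\end{proof}

\subsection{The inequality for bounded functions}

From now on we treat two cases together. In the \emph{labeled case}, $\rho=\rlab$ and test functions are arbitrary. In the \emph{symmetric case}, $\rho=\rmf$ and test functions are symmetric. We write $\cE(f)=\E_{\pi_N}|\nabla f|^2$ and use the variational formula
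\begin{equation}\label{eq:var}
\Ent(f^2)=\inf_{t>0}\E\,\Psi_t(f),\qquad\Psi_t(s)=s^2\log\frac{s^2}{t^2}-s^2+t^2\ge0,
\end{equation}
in which the infimum is attained at $t=\|f\|_2$.

For every $M$ there is a concave increasing function $\omega_M$, with $\omega_M(0+)=0$, such that
\begin{equation}\label{eq:cont}
\big|\Ent((c+g)^2)-\Ent((c+g')^2)\big|\le\omega_M(\E|g-g'|)
\end{equation}
for all $c\ge0$ and all random variables $g,g'$ bounded by $M$. For $c\le2M$ this is uniform continuity on a bounded range. For $c>2M$ it follows from \eqref{eq:var}, since $|\Psi_t'(s)|\le24M$ when $s,t\in[c-M,c+M]$.

\begin{lemma}\label{lem:bounded}
Fix $M,\varepsilon>0$. In both cases, for all large $N$, every Lipschitz test function $g$ with $|g|\le M$ and $\cE(g)\le1$ satisfies
\[
\Ent_{\pi_N}((c+g)^2)\le\frac2\rho\,\cE(g)+\varepsilon\qquad\text{for all }c\ge0 .
\]
\end{lemma}

\begin{proof}
\emph{Smoothing.} The Hessian of $-\log\pi_N$ is bounded below uniformly in $N$, by Assumption~\ref{ass}. Let $g_t$ be the image of $g$ under the Langevin semigroup of $\pi_N$ at time $t\le1$. The reverse Poincar\'e inequality \citep[Theorem 4.7.2]{bgl} gives $|\nabla g_t|\le CM/\sqrt t$. Also $|g_t|\le M$, $\cE(g_t)\le\cE(g)$ and $\|g_t-g\|_2^2\le t$, and $g_t$ is symmetric if $g$ is. By \eqref{eq:cont}, we may therefore assume $|\nabla g|\le M'$ for a constant $M'$ independent of $N$. All error terms below are uniform over such $g$ and over $c$.

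\emph{Passing to a product space.} Fix $\delta>0$, take $\Theta$ from Lemma~\ref{lem:transport}, and let $\tilde g=g\circ\Theta$. By \eqref{eq:cont} and a maximal coupling,
\begin{equation}\label{eq:transfer}
\Ent_{\pi_N}((c+g)^2)\le\Ent_{\gamma\otimes P}((c+\tilde g)^2)+\omega_M(2M\delta).
\end{equation}
Let $W(x)$ be the $Nd\times K$ matrix with columns $\nabla Y_k$. It is bounded, and $W^\top W=\Id+o_P(1)$. Since $\Theta=x+W(z-Y)$, we have $\partial_z\Theta=W$ and $\partial_x\Theta=\Id-WW^\top+O(|z-Y|/\sqrt N)$ in operator norm. For every vector $v$,
\[
|W^\top v|^2+|(\Id-WW^\top)v|^2=|v|^2+v^\top W(W^\top W-\Id)W^\top v .
\]
As $|\nabla g|\le M'$ and $\E|z-Y|^2$ is bounded in $N$, it follows that
\begin{equation}\label{eq:energy}
\E|\nabla_z\tilde g|^2+\E|\nabla_x\tilde g|^2\le\cE(g)+M'^2\delta+o(1).
\end{equation}
The chain rule for entropy, and the LSI for $\gamma$ applied to $(\E_P(c+\tilde g)^2)^{1/2}$, give
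\begin{equation}\label{eq:split}
\Ent_{\gamma\otimes P}((c+\tilde g)^2)\le\frac2\rmf\,\E|\nabla_z\tilde g|^2+\E_\gamma\Ent_P((c+\tilde g)^2).
\end{equation}

\emph{The labeled case.} The last term of \eqref{eq:split} is at most $\frac2{\rho_*}\E|\nabla_x\tilde g|^2$. Since $\rlab\le\min(\rmf,\rho_*)$, the claim follows from \eqref{eq:transfer}--\eqref{eq:split} for small $\delta$.

\emph{The symmetric case.} We show that the last term of \eqref{eq:split} is negligible. Let $g'$ be the projection of $g$ in $L^2(P)$ onto the eigenspaces of $-\sum_jL_{x_j}$ with eigenvalue less than $\lambda_{K+1}$. Then $\E_P|g-g'|^2\le M'^2/\lambda_{K+1}$. Being symmetric, $g'$ is a linear combination of the statistics
\[
N^{-r/2}\sum_{j_1,\dots,j_r\ \mathrm{distinct}}e_{k_1}(x_{j_1})\cdots e_{k_r}(x_{j_r}),\qquad k_1\le\dots\le k_r\le K,\quad 0\le r\le\lambda_{K+1}/\lambda_1 .
\]
These are orthogonal and their norms are bounded below for large $N$, so the coefficients are bounded. Each of them equals a fixed Hermite polynomial in $Z(e_1),\dots,Z(e_K)$ up to $o_P(1)$ (\citealp{rv}; \citealp[Section 12.3]{vdv}). Hence $g'=\psi(Y^\circ)+o_P(1)$, where the polynomial $\psi$ has degree and coefficients bounded in terms of $K$ and $M$.

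Let $\bar\psi$ be $\psi$ clipped to $[-M,M]$. We take $K$ large, and then the $u_k$ close enough to $e_k/\sqrt{\lambda_k}$, as Lemma~\ref{lem:transport} allows. Uniform integrability gives $\E_{\pi_N}|g-\bar\psi(Y)|\le\delta$ for large $N$. By \eqref{eq:shift}, $Y(\Theta(z,x))-z\to0$ in probability. Therefore
\[
\E|\tilde g(z,x)-\bar\psi(z)|\le(1+2M)\delta+o(1).
\]
For fixed $z$, the constant $c+\bar\psi(z)$ has zero entropy. By \eqref{eq:cont} and concavity, the last term of \eqref{eq:split} is at most $\omega_M((1+2M)\delta+o(1))$. The claim again follows for small $\delta$.
\end{proof}

\section{PROOF OF THE EXACT LIMITS}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\varepsilon\in(0,1/4)$. We show in both cases that, for all large $N$, every bounded Lipschitz test function $f\ge0$ with $\cE(f)=1$ satisfies
\begin{equation}\label{eq:goal}
\Ent(f^2)\le\frac2\rho+C\varepsilon .
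\end{equation}
Here all integrals are taken under $\pi_N$. Together with Lemma~\ref{lem:upper}, this gives both limits. The last statement of the theorem then follows, because $\rlab>0$ by Lemma~\ref{lem:growth}, and each $\rho_N$ is positive by bounded perturbation.

\emph{Splitting the function.} Let $c$ be a median of $f$, let $g=f-c$, and let $g^{[M]}$ denote $g$ clipped to $[-M,M]$. Consider the levels $M_j=M_0\varepsilon^{-j}$ for $0\le j\le\lceil1/\varepsilon\rceil$, where $M_0$ will depend only on $\varepsilon$ and the model. There are consecutive levels $a$ and $b=a/\varepsilon$ such that the set $\{a<|g|<b\}$ contributes at most $\varepsilon$ to $\cE(g)$. With $r=g-g^{[a]}$, this gives
\begin{equation}\label{eq:overlap}
\cE(g^{[b]})+\cE(r)\le1+\varepsilon .
\end{equation}
Both $g^{[b]}$ and $r$ are symmetric if $f$ is. We take $N$ so large that Theorem~\ref{thm:defect} applies and Lemma~\ref{lem:bounded} applies at the highest level.

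\emph{The tail is small.} As $c'\to\infty$ we have $\Ent((c'+g^{[b]})^2)\to2\Var g^{[b]}$, so Lemma~\ref{lem:bounded} bounds this variance. Since $0$ is a median of $g^{[b]}$,
\[
\|g^{[b]}\|_2^2\le2\Var g^{[b]}\le\frac2\rho+1=:C_0^2 .
\]
Hence $\pi_N(r\ne0)\le C_0^2/M_0^2$. Jensen's inequality and Theorem~\ref{thm:defect} give
\begin{equation}\label{eq:tail}
\|r\|_2^2\log\frac{M_0^2}{C_0^2}\le\Ent(r^2)\le\frac{2(1+\varepsilon)}\rho\,\cE(r)+\frac C{\varepsilon^2}\|r\|_2^2 .
\end{equation}
Since $\cE(r)\le1$, we can choose $M_0\ge C_0+1$ so large that \eqref{eq:tail} forces $\|r\|_2^2\le\varepsilon^3$.

\emph{Recombining.} Let $t_0=\|c+g^{[b]}\|_2$ and $t=\max(t_0,\|r\|_2)$. Then $|t-c|\le C_0+1\le a$. Also $\Psi_t(t_0)\le\|r\|_2^2$, because $\Psi_t(t)=0$ and $\Psi_t\le t^2$ on $[0,t]$. By Lemma~\ref{lem:bounded},
\begin{equation}\label{eq:bulk}
\E\,\Psi_t(c+g^{[b]})=\Ent((c+g^{[b]})^2)+\Psi_t(t_0)\le\frac2\rho\,\cE(g^{[b]})+2\varepsilon .
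\end{equation}
On $\{|g|\le b\}$ we have $f=c+g^{[b]}$. On $\{|g|>b\}$ we have $|r|\ge b-a$, so $|f-t|\le|r|+2a\le(1+3\varepsilon)|r|$.

For a universal constant $C_1$ and all $s\ge0$,
\[
\Psi_t(s)\le(s-t)^2\Big[\log\Big(1+\frac{(s-t)^2}{t^2}\Big)+C_1\Big].
\]
Indeed, by scaling we may take $t=1$, and the function $\Psi_1(s)/(s-1)^2-\log(1+(s-1)^2)$ extends continuously to $[0,\infty)$ and tends to $-1$ at infinity. Using $t\ge\|r\|_2$ and $y\log(1+y)\le y\log y+1$, we obtain
\begin{equation}\label{eq:far}
\E\big[\Psi_t(f)\mathbf 1_{|g|>b}\big]\le(1+3\varepsilon)^2\big(\Ent(r^2)+C\|r\|_2^2\big)\le\frac2\rho\,\cE(r)+C\varepsilon ,
\end{equation}
where the last step uses \eqref{eq:tail} and $\|r\|_2^2\le\varepsilon^3$. By \eqref{eq:var}, $\Ent(f^2)$ is at most the sum of the left sides of \eqref{eq:bulk} and \eqref{eq:far}. Together with \eqref{eq:overlap}, this proves \eqref{eq:goal}.
\end{proof}

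\section{PROOF OF THE COUNTEREXAMPLE}\label{app:counter}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
The measure $\pi_N$ is invariant under a common rotation of all particles, so $x_1$ is uniform. The Poincar\'e inequality for $\cos x_1$ gives $\rho_N\le1$.

For the PL constant, note that $F_*=0$. Let $\mu=f^2p$ with $f\ge0$ have finite Fisher information, and write $m=m(\mu)$. In terms of Fourier coefficients, let $E=\sum_kk^2|\hat f_k|^2$, so that $I(\mu|p)=4E$. The potential $w=25\langle m,\varphi\rangle$ satisfies $w''=-w$. Expanding the square in $D$ and integrating by parts,
\begin{equation}\label{eq:Dlower}
D(\mu)\ge I(\mu|p)-2\int w''d\mu=4E+50|m|^2 .
\end{equation}

Decompose $f=f_0+f_1+f_2$ into its mean, its frequencies $\pm1$, and the rest. Put $a=\|f_1\|_2^2$ and $s=\|f_2\|_2^2$, so that $f_0^2+a+s=1$ and $E\ge a+4s$. The inequality of \citet{weissler} states that $\Ent_p(f^2)\le2\sum_k|k||\hat f_k|^2$. It gives $H(\mu|p)\le E+a$.

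If $s\ge a/16$, then $a\le\frac45E$. Suppose instead that $s<a/16$. Since $f\ge0$, we have $|\hat f_1|\le f_0$, that is, $a\le2f_0^2$. Hence $a\le2/3$ and $f_0^2\ge8/25$. The function $f_1^2$ has no frequency $\pm1$, so
\[
|m|=\Big|\int f^2e^{ix}dp\Big|\ge f_0\sqrt{2a}-2\sqrt{as}-s\ge\frac45\sqrt a-\frac9{16}a\ge\frac13\sqrt a .
\]
In both cases $a\le\frac45E+9|m|^2$. By \eqref{eq:Dlower},
\[
2F(\mu)=2H(\mu|p)+25|m|^2\le\frac{18}5E+43|m|^2\le\frac9{10}D(\mu),
\]
and therefore $\rmf\ge10/9$.
\end{proof}

\end{document}
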